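# A Tight Generalization Analysis of SGD with Per-Example Clipping on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-example gradient clipping is standard in private and robust training, but the classical generalization theory of multi-pass stochastic gradient descent (SGD) does not cover it. That theory needs non-expansive updates, and clipping destroys this property even for smooth convex losses. We determine the worst-case generalization gap of clipped SGD on such losses up to logarithmic factors. With $n$ examples and step sizes summing to $\tau\ge1$, it is
$$\min\Big\{1,\ \sqrt{\tau/n}+\tau^{3/2}/n\Big\},$$
compared with $\mathcal O(\tau/n)$ without clipping. Specifically, (i) the upper bound holds with high probability in every dimension, for every clipping threshold, and with or without injected noise; (ii) at the usual horizon $\tau=\sqrt n$, clipping can raise the gap of the training loss from order $n^{-1/2}$ to about $n^{-1/4}$; and (iii) the gap of a Lipschitz evaluation loss can be constant at $\tau\approx n^{2/3}$. The upper bound holds even though the algorithm can lose uniform stability at $\tau=\mathcal O(\log n)$.

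## 1 Introduction

Clipping each example's gradient limits the influence of that example on one update. It is a basic step of differentially private SGD (Abadi et al. 2016) and a common defense against outliers. It is natural to ask whether it also limits the influence of the sample on the final model: does clipped SGD generalize when it passes over the data many times?

Without clipping, the answer is classical. For smooth, convex and Lipschitz losses, Hardt, Recht, and Singer (2016) proved that the expected gap between population and empirical risk is $\mathcal O(\tau/n)$ in any dimension, where $\tau$ is the sum of the step sizes. They also listed clipping among the heuristics expected to improve stability. Their proof, however, requires each update to be non-expansive.

This property survives clipping for generalized linear models (GLMs), whose clipped gradients are gradients of another convex loss (Song et al. 2021). For general convex losses it fails. Song et al. showed that the clipped field need not be the gradient of a convex function, and Asi, Liu, and Tian (2024) gave a contractive step that clipping makes expansive. In the context of privacy, Altschuler and Talwar (2022) posed the treatment of clipped gradients beyond GLMs as an open problem.

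For generalization, the remaining tools give bounds that grow exponentially in $\tau$, depend on the dimension $d$, or diverge as the injected noise vanishes. To our knowledge, it was open whether noiseless multi-pass clipped SGD has any nontrivial dimension-free guarantee for an arbitrary threshold once $\tau\gg\log n$. We settle this question with matching bounds, summarized in Table 1.

**Table 1.** Expected generalization gap for full-batch training or whole epochs at a constant step size. The smoothness, Lipschitz, range and clipping parameters are treated as constants.

| Reference | Clipping | Assumptions | Gap |
|---|---|---|---|
| Hardt et al. (2016) | no | smooth, convex | $\mathcal O(\tau/n)$ |
| Same argument with Song et al. (2021) | yes | smooth, convex GLM | $\mathcal O(\tau/n)$ |
| Growth recursion of Hardt et al. | yes | smooth | $e^{\mathcal O(\tau)}/n$ |
| Uniform convergence (Shalev-Shwartz et al. 2010) | yes | bounded domain | $\tilde{\mathcal O}(\sqrt{d/n})$ |
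| **Theorem 3.5** | yes | smooth, convex | $\tilde{\mathcal O}(\sqrt{(1+\tau)/n}+\tau^{3/2}/n)$ |
| **Theorem 3.7** | yes | smooth, convex | $\tilde\Omega(\min\{1,\sqrt{\tau/n}+\tau^{3/2}/n\})$ |

### 1.1 Contributions

- We show that the output of clipped SGD can be approximated without access to a random block of the sample, at an information cost of $\mathcal O(\tau)$ nats in any dimension.
- We combine these approximations over all block sizes into a generalization bound with sub-Gaussian tails. It covers arbitrary data-independent batch schedules, projection and additive noise.
- We construct smooth convex problems on which each term of the bound is attained up to logarithmic factors. Clipping therefore worsens generalization polynomially in the worst case.

### 1.2 Other Related Works

Chen, Wu, and Hong (2020) and Koloskova, Hendrikx, and Stich (2023) study the optimization bias of clipping. Xiong et al. (2025) and Chen et al. (2026) analyze the generalization of clipped SGD for non-convex losses. Zeng, Lei, and Ying (2026) analyze clipping within a framework for biased minimax methods. Boudou et al. (2026) study the conflict between convex learning and non-affine gradient aggregation.

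Our upper bound draws on four earlier ideas:

- noise introduced only in the analysis (Neu et al. 2021);
- Gaussian noise that absorbs the discrepancy between two iterations (Feldman et al. 2018);
- priors computed from part of the sample (Negrea et al. 2019);
- the dyadic decomposition of Bousquet, Klochkov, and Zhivotovskiy (2020).

The new ingredient is that the noise is needed only along each example's own gradient, and that its total information cost telescopes. Our lower bounds use the codeword losses of Feldman (2016) and the idea of storing the sample in the iterate (Livni 2024; Schliserman, Sherman, and Koren 2025).

### 1.3 Organization

Section 2 fixes the setting, Section 3 states the results with proof sketches, and Section 4 concludes. The appendices contain complete proofs and discuss limitations.

## 2 Preliminaries

**Notations.** Norms are Euclidean, logarithms are natural, and $x_+=\max\{x,0\}$. The projection onto a closed convex set $\mathcal K\subseteq\mathbb R^d$ is $\Pi_{\mathcal K}$, and $\mathcal K=\mathbb R^d$ is allowed. All losses are jointly measurable.

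### 2.1 Generalization Gap

The dataset $\mathcal D=(z_1,\dots,z_n)$ is drawn i.i.d. from $P$. The algorithm uses a training loss $f(\theta;z)$, and we write $f_i=f(\cdot;z_i)$. Its output is assessed by an evaluation loss $\ell$, which may equal $f$. The generalization gap is
$$\operatorname{gen}(\theta)=\mathbb E_{z\sim P}\,\ell(\theta;z)-\frac1n\sum_{i=1}^n\ell(\theta;z_i).$$

### 2.2 SGD with Per-Example Clipping

For a threshold $C>0$, let $\lambda(g)=C/\max\{C,\|g\|\}$ and $\operatorname{clip}_C(g)=\lambda(g)g$. From $\theta_0\in\mathcal K$, clipped SGD iterates
$$\theta_{t+1}=\Pi_{\mathcal K}\Big(\theta_t-\sum_{i=1}^n\eta_{t,i}\operatorname{clip}_C(\nabla f_i(\theta_t))+\xi_t\Big),\qquad 0\le t<T.\tag{1}$$
The weights $\eta_{t,i}\ge0$ encode the batches. A step of size $\eta$ on a batch of $b$ examples gives weight $\eta/b$ to each member. The vectors $\xi_t$ represent injected noise and may be zero. The initial point, weights and noise are independent of $\mathcal D$, and we condition on them throughout. Define
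$$\tau_i=\sum_t\eta_{t,i},\qquad \tau=\sum_i\tau_i>0,\qquad \Gamma^2=\frac{C^2}{n}\sum_i\tau_i^2(1+L\tau_i),$$
where $L$ is the smoothness constant below. A schedule is *balanced* if $\tau_i=\tau/n$ for all $i$. Examples are full-batch training and whole epochs of shuffled, equal-sized batches at a constant step size.

## 3 Main Theoretical Results

**Assumption 3.1** (Training loss). Each $f(\cdot;z)$ is convex on $\mathbb R^d$ with an $L$-Lipschitz gradient, and $\sum_i\eta_{t,i}\le 1/(4L)$ for every $t$.

**Assumption 3.2** (Evaluation loss). On $\mathcal K$, each $\ell(\cdot;z)$ is $G$-Lipschitz and satisfies $|\ell|\le M$.

### 3.1 Upper Bound for Clipped SGD

If the clipping factors were fixed in advance, (1) would be ordinary SGD on convex losses. Our first lemma bounds the effect of changing a factor.

**Lemma 3.3** (Change of the clipping factor). For all $g,g'\in\mathbb R^d$,
$$|\lambda(g)-\lambda(g')|\,\|g'\|\le\lambda(g)\|g-g'\|.$$

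The next lemma takes the place of uniform stability.

**Lemma 3.4** (Leaving out a block). Let Assumption 3.1 hold and let $p\in(0,1/2]$. For each dataset and each $B\subseteq[n]$ there are distributions $Q_B,Q_B^0$ on $\mathcal K$ with the following properties. The law $Q_B^0$ depends on the dataset only through $(z_i)_{i\notin B}$. If $B$ contains each index independently with probability $p$, then for every dataset,
$$\mathbb E_B\,\mathbb E_{y\sim Q_B}\|y-\theta_T\|^2\le16\,pn\,\Gamma^2,\qquad \mathbb E_B\operatorname{KL}(Q_B\|Q^0_B)\le6L\tau.$$

*Proof sketch.* Remove $B$, keep the clipping factors of the true run, and add scalar Gaussian noise along each remaining gradient. This convex iteration defines $Q_B$ and stays near the true run. The same iteration with its own clipping factors defines $Q^0_B$. By Lemma 3.3, their divergence is controlled by a sum of squared gradient differences, which telescopes by co-coercivity. See Appendix B.2. ∎

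**Theorem 3.5** (Generalization guarantee). There is an absolute constant $c_0$ such that, under Assumptions 3.1 and 3.2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\operatorname{gen}(\theta_T)|\le c_0\Big(\frac M{\sqrt n}+G\,\Gamma\log n\Big)\sqrt{L\tau+\log(2/\delta)}.$$
For balanced schedules, the bound holds with $C\tau/n$ in place of $\Gamma$.

*Proof sketch.* Split the sample recursively into random halves and apply Lemma 3.4 to each block. The approximations for a block of size $s$ and for its parent are $\mathcal O(\Gamma\sqrt s)$ apart. Under the reference laws, both are independent of the examples in the block. A change of measure shows that each of the $\mathcal O(\log n)$ levels below the first contributes about $G\Gamma\sqrt{1+L\tau}$. See Appendix B.3. ∎

**Remark 3.6.** Uniform stability cannot yield Theorem 3.5, because replacing one example can change the loss of the output by a constant at $\tau=\mathcal O(\log n)$ (Appendix D.1).

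### 3.2 Lower Bounds for Clipped SGD

Both terms of Theorem 3.5 are necessary, already for noiseless full-batch training ($\eta_{t,i}=\eta/n$, $\xi_t=0$).

**Theorem 3.7** (Matching lower bounds). There are absolute constants $c_1,c_2>0$ such that the following holds for all large $n$. Let $C=1$, $\eta\in[1/n,1/8]$ and $\tau=\eta T$. In each case below there are a box $\mathcal K$ of dimension at most $2n$, a distribution $P$, and a convex $2$-smooth loss $f$ that is $2$-Lipschitz on $\mathcal K$, for which noiseless full-batch clipped SGD from $\theta_0=0$ satisfies the stated bound.

(i) If $c_1\log^3n\le\tau\le\sqrt n$, then $\operatorname{diam}\mathcal K\le3$, $|f|\le2$ on $\mathcal K$, and for $\ell=f$,
$$\mathbb E\operatorname{gen}(\theta_T)\ge\frac{c_2}{\log^{3/2}n}\sqrt{\frac\tau n}.$$

(ii) If $\sqrt n\le\tau\le n$, then for some $1$-Lipschitz evaluation loss with values in $[0,1]$,
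$$\mathbb E\operatorname{gen}(\theta_T)\ge c_2\min\Big\{1,\frac{\tau^{3/2}}{n\log n}\Big\}.$$

*Proof sketch.* Clipping lets us build a switch that settles at a sample-dependent equilibrium and is then flipped by a polynomially small force. With $k\approx\tau/\log n$ switches, the iterate writes any prescribed $k$-bit function of a stored summary of the sample. For (i), it writes the codeword of the hypothesis that best fits the sample. For (ii), it writes a checksum that separates the outputs of similar datasets. See Appendix C. ∎

Integrating the tail in Theorem 3.5 and applying Theorem 3.7 gives the rate.

**Corollary 3.8** (Worst-case rate). Let $L=G=M=2$, $C=1$, $\eta\in[1/n,1/8]$ and $c_1\log^3n\le\tau\le n$. For noiseless full-batch clipped SGD, the supremum of $\mathbb E\operatorname{gen}(\theta_T)$ over all dimensions and all problems satisfying Assumptions 3.1 and 3.2 is
$$\tilde\Theta\big(\min\{1,\sqrt{\tau/n}+\tau^{3/2}/n\}\big).$$

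**Remark 3.9.** Without clipping, the argument of Hardt et al. (2016) gives an expected gap of at most $8\tau/n$ on the same instances. The larger gaps in Theorem 3.7 are therefore caused by clipping.

## 4 Conclusions

On smooth convex losses, per-example clipping can make SGD exponentially unstable, yet it costs only a polynomial factor in generalization. We determined this cost up to logarithms. The explanation is that clipping rescales each gradient without rotating it, so the iterate amplifies only a bounded amount of information about the sample per unit of training time.

## Appendix A: Standard Facts

**Lemma A.1** (Co-coercivity; Nesterov 2004, Theorem 2.1.5). If $f$ is convex and $L$-smooth on $\mathbb R^d$, then $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L$.

The next two facts can be found in Boucheron, Lugosi, and Massart (2013).

**Lemma A.2** (Change of measure). For measurable $F\ge0$, $\mathbb E_QF\le\operatorname{KL}(Q\|Q^0)+\log\mathbb E_{Q^0}e^F$.

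**Lemma A.3** (Concentration). Let $X_1,\dots,X_s$ be independent with $|X_i|\le a$, and let $Z=\sum_i(X_i-\mathbb EX_i)/(a\sqrt s)$. Then $\Pr[Z\ge u]\le e^{-u^2/2}$ for $u\ge0$, and $\mathbb Ee^{Z^2/4}\le\sqrt2$. If $X$ is binomial with mean $\mu$ and $0<\epsilon\le1$, each of the events $X\ge(1+\epsilon)\mu$ and $X\le(1-\epsilon)\mu$ has probability at most $e^{-\mu\epsilon^2/3}$.

We also use the non-expansiveness of $\Pi_{\mathcal K}$, and the chain rule and data processing inequality for KL divergence.

## Appendix B: Proofs for the Upper Bound

### B.1 Proof of Lemma 3.3

Put $m=\max\{C,\|g\|\}$ and $m'=\max\{C,\|g'\|\}$. Then
$$|\lambda(g)-\lambda(g')|\,\|g'\|=\frac Cm\,|m-m'|\,\frac{\|g'\|}{m'}\le\lambda(g)\|g-g'\|.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.4

Fix the dataset, so that $(\theta_t)$ is deterministic. Let $w_i=\mathbf 1\{i\notin B\}/(1-p)$. These weights are independent, lie in $[0,2]$, and have mean $1$ and variance $q=p/(1-p)\le\min\{1,2p\}$. Put $R^2=4pn\Gamma^2$ and
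$$h_{t,i}(x)=\lambda(\nabla f_i(\theta_t))\,\nabla f_i(x),\qquad g_{t,i}=h_{t,i}(\theta_t),$$
so that $\|g_{t,i}\|\le C$. Define
$$\Phi_t^w(x)=x-\sum_i\eta_{t,i}w_ih_{t,i}(x),\qquad \mathcal E_t(x,y)=\frac1L\sum_i\eta_{t,i}w_i\|h_{t,i}(x)-h_{t,i}(y)\|^2.$$

**Step 1: one update with frozen factors.** Let $A=\sum_i\eta_{t,i}w_i(h_{t,i}(x)-h_{t,i}(y))$. Since $0<\lambda\le1$, Lemma A.1 gives $\langle A,x-y\rangle\ge\mathcal E_t(x,y)$. Since $\sum_i\eta_{t,i}w_i\le1/(2L)$, Cauchy–Schwarz gives $\|A\|^2\le\mathcal E_t(x,y)/2$. Using $\|A-e\|^2\le2\|A\|^2+2\|e\|^2$, we obtain for every vector $e$
$$\|\Phi_t^w(x)-\Phi_t^w(y)+e\|^2\le\|x-y\|^2-\mathcal E_t(x,y)+2\langle e,x-y\rangle+2\|e\|^2.\tag{2}$$
In particular, $\Phi_t^w$ is non-expansive.

**Step 2: removing the block.** Let $v_0=\theta_0$ and $v_{t+1}=\Pi_{\mathcal K}(\Phi_t^w(v_t)+\xi_t)$. The true run is the same recursion with all weights equal to $1$. Apply (2) to $(v_t,\theta_t)$ with $e_t=-\sum_i\eta_{t,i}(w_i-1)g_{t,i}$ and sum over $t$. With $\bar{\mathcal E}=\sum_t\mathbb E\,\mathcal E_t(v_t,\theta_t)$, this gives
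$$\mathbb E\|v_T-\theta_T\|^2+\bar{\mathcal E}\le2\sum_t\mathbb E\langle e_t,v_t-\theta_t\rangle+2qC^2\sum_{t,i}\eta_{t,i}^2.\tag{3}$$

The inner products need not have mean zero, because examples are reused. Let $v^{i,+}$ and $v^{i,-}$ be the runs with $w_i$ set to $1/(1-p)$ and to $0$, with the other weights unchanged. Then
$$\mathbb E[(w_i-1)(v_t-\theta_t)]=p\,\mathbb E[v_t^{i,+}-v_t^{i,-}].$$
Put $D_{s,i}=\|h_{s,i}(v_s^{i,+})-g_{s,i}\|$, so that $\bar{\mathcal E}=L^{-1}\sum_{s,i}\eta_{s,i}\mathbb ED_{s,i}^2$. Non-expansiveness of the map with $w_i=0$ gives
$$\|v_t^{i,+}-v_t^{i,-}\|\le\frac1{1-p}\sum_{s<t}\eta_{s,i}(C+D_{s,i}).$$
Hence $\mathbb E\langle e_t,v_t-\theta_t\rangle\le qC\sum_i\eta_{t,i}\sum_{s<t}\eta_{s,i}(C+\mathbb ED_{s,i})$. The right side of (3) is therefore at most
$$2qC^2\sum_i\tau_i^2+\sum_{s,i}\eta_{s,i}\,2qC\tau_i\,\mathbb ED_{s,i}\ \le\ 2qC^2\sum_i\tau_i^2+\frac{\bar{\mathcal E}}2+2Lq^2C^2\sum_i\tau_i^3,$$
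where we used $2ab\le a^2/(2L)+2Lb^2$. Since $q\le\min\{1,2p\}$,
$$\mathbb E\|v_T-\theta_T\|^2+\bar{\mathcal E}/2\le R^2.\tag{4}$$

**Step 3: noise along the gradients.** Let $u_i(y)=\nabla f_i(y)/\|\nabla f_i(y)\|$, with $u_i(y)=0$ if the gradient vanishes. Set $\sigma^2=R^2/(2\tau)$, $y_0=\theta_0$, and
$$y_{t+1}=\Pi_{\mathcal K}\Big(y_t-\sum_{i:\,\eta_{t,i}w_i>0}\eta_{t,i}w_i\,\alpha_{t,i}\,u_i(y_t)+\xi_t\Big).\tag{5}$$
Given $B$ and the past, the scalars $\alpha_{t,i}$ are independent Gaussians of variance $\sigma^2/(\eta_{t,i}w_i)$. We consider two choices of their means.

- With means $\lambda(\nabla f_i(\theta_t))\|\nabla f_i(y_t)\|$, the law of $y_T$ is $Q_B$.
- With means $\lambda(\nabla f_i(y_t))\|\nabla f_i(y_t)\|$, the law of $y_T$ is $Q_B^0$.

The second process uses no example in $B$, as required. All expectations below refer to the first process and include $B$.

In that process, $y_{t+1}=\Pi_{\mathcal K}(\Phi_t^w(y_t)+e'_t+\xi_t)$. Here $e_t'$ has conditional mean zero and conditional second moment at most $\sigma^2\sum_i\eta_{t,i}w_i$. Summing (2) for $(y_t,v_t)$ yields
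$$\mathbb E\|y_T-v_T\|^2+\sum_t\mathbb E\,\mathcal E_t(y_t,v_t)\le2\sigma^2\tau=R^2.$$
Together with (4) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, this gives
$$\mathbb E\|y_T-\theta_T\|^2\le4R^2,\qquad\sum_t\mathbb E\,\mathcal E_t(y_t,\theta_t)\le6R^2.$$
The first inequality is the distance bound of the lemma.

**Step 4: the divergence.** By Lemma 3.3, the two means of $\alpha_{t,i}$ differ by at most $\|h_{t,i}(y_t)-h_{t,i}(\theta_t)\|$. In both processes, $y_T$ is the same function (5) of the scalars. Data processing and the chain rule give
$$\mathbb E_B\operatorname{KL}(Q_B\|Q_B^0)\le\frac L{2\sigma^2}\sum_t\mathbb E\,\mathcal E_t(y_t,\theta_t)\le6L\tau.\qquad\blacksquare$$

### B.3 Proof of Theorem 3.5

Since $|\operatorname{gen}|\le2M$, we may assume $n\ge30$. Let $s_j=n2^{-j}$, and let $J\ge1$ be the largest integer with $s_J\ge3\log(4n)$.

**Step 1: random blocks.** Give each index an independent uniform label in $\{0,1\}^J$. For a word $\omega$ of length $j\in[J]$, let $B_\omega$ be the set of indices whose label starts with $\omega$. Let $Q_\omega,Q^0_\omega$ be the laws of Lemma 3.4 for $B_\omega$ and $p=2^{-j}$. Given the data and the labels, draw $y_\omega\sim Q_\omega$ independently.

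There are at most $2n$ words. By Lemma A.3, with probability at least $1/2$ we have $|B_\omega|\le2s_{|\omega|}$ for all $\omega$. Let $\mathbb E'$ denote expectation over the labels and the $y_\omega$, conditional on this event, with the dataset fixed. Conditioning at most doubles the mean of a nonnegative variable, so
$$\mathbb E'\|y_\omega-\theta_T\|^2\le32s_{|\omega|}\Gamma^2,\qquad\mathbb E'\operatorname{KL}(Q_\omega\|Q_\omega^0)\le12L\tau.\tag{6}$$

**Step 2: telescoping.** Put $\bar\ell_i(\theta)=\mathbb E_z\ell(\theta;z)-\ell(\theta;z_i)$. For $|\omega|=1$, define
$$X_\omega=\sum_{i\in B_\omega}\bar\ell_i(y_\omega),\qquad S_\omega=M\sqrt{|B_\omega|},\qquad b_\omega=M\sqrt n.$$
For $|\omega|\ge2$, let $\omega^-$ be $\omega$ without its last letter, and define
$$X_\omega=\sum_{i\in B_\omega}\big(\bar\ell_i(y_\omega)-\bar\ell_i(y_{\omega^-})\big),\quad S_\omega=G\|y_\omega-y_{\omega^-}\|\sqrt{|B_\omega|},\quad b_\omega=20G\Gamma s_{|\omega|}.$$
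By (6), $\mathbb E'S_\omega^2\le b_\omega^2$. Also, $b:=\sum_\omega b_\omega\le2M\sqrt n+20G\Gamma nJ$. Telescoping along the label of each index gives
$$n\operatorname{gen}(\theta_T)=\sum_\omega X_\omega+\sum_{|\omega|=J}\sum_{i\in B_\omega}\big(\bar\ell_i(\theta_T)-\bar\ell_i(y_\omega)\big).\tag{7}$$
Each $\bar\ell_i$ is $2G$-Lipschitz, and $s_J<6\log(4n)$. By (6), the absolute value of the double sum has $\mathbb E'$-mean at most $4nG\Gamma\sqrt{32s_J}\le56\,nG\Gamma\sqrt{\log(4n)}$.

**Step 3: change of measure.** Let $Z_\omega=X_\omega/S_\omega$. If $S_\omega=0$, then $X_\omega=0$ and we set $Z_\omega=0$. Define $\Psi_\omega=\log\mathbb E^0e^{Z_\omega^2/4}\ge0$, where $\mathbb E^0$ draws $(y_\omega,y_{\omega^-})$ from $Q^0_\omega\otimes Q^0_{\omega^-}$. For $|\omega|=1$ it draws only $y_\omega\sim Q_\omega^0$.

Since $B_\omega\subseteq B_{\omega^-}$, this reference law does not depend on $(z_i)_{i\in B_\omega}$. Integrating over those examples first, Lemma A.3 gives
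$$\mathbb E_{\mathcal D}\,e^{\Psi_\omega}\le\sqrt2\quad\text{for every fixed labeling.}\tag{8}$$
For every dataset, Lemma A.2 and (6) give $\mathbb E'Z_\omega^2\le4(24L\tau+\mathbb E'\Psi_\omega)$. Put $\bar\Psi=b^{-1}\sum_\omega b_\omega\mathbb E'\Psi_\omega$. By Cauchy–Schwarz and concavity of the square root,
$$\sum_\omega\mathbb E'|X_\omega|\le\sum_\omega b_\omega\sqrt{\mathbb E'Z_\omega^2}\le2b\sqrt{24L\tau+\bar\Psi}.$$
The law of the labels does not depend on the data. So (8) and Jensen's inequality give $\mathbb E_{\mathcal D}e^{\bar\Psi}\le\sqrt2$, and hence $\bar\Psi\le\log(2/\delta)$ with probability at least $1-\delta$. On this event, taking $\mathbb E'$ in (7) gives
$$|\operatorname{gen}(\theta_T)|\le\Big(\frac{4M}{\sqrt n}+40G\Gamma\log_2n\Big)\sqrt{24L\tau+\log(2/\delta)}+56G\Gamma\sqrt{\log(4n)}.$$
This proves the first claim. For a balanced schedule with $L\tau\le n$, we have $\Gamma\le\sqrt2C\tau/n$. If $L\tau>n$, the claimed bound exceeds $2M$. ∎

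## Appendix C: Proofs for the Lower Bounds

Throughout, $n$ and $c_1$ are sufficiently large. We call $\eta t$ the *time* of step $t$.

### C.1 The Construction

Set
$$\kappa=10^{-3},\quad\nu=n^{-8},\quad W=\frac{30\log n}\kappa,\quad k=\Big\lfloor\frac{\min\{\tau,n^{3/4}\}}{16W}\Big\rfloor,\quad\rho=\frac\tau{100n},\quad\beta=\frac1{1000W}.$$
Let $r=k^{-1/2}$ in part (i) and $r=1$ in part (ii). Put $(p_0,r_0)=(1/4,1)$, and $(p_j,r_j)=(1/(4k),r)$ for $j\in[k]$. Each part will specify an integer $N\le n$, a map $\varphi:\{0,1\}^N\to\{0,1\}^k$, and a distribution of *tags* $\zeta\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$.

**Domain.** The box $\mathcal K$ has the following coordinates:

- an auxiliary coordinate $s\in[0,1/2]$;
- a clock $c\in[0,2]$;
- a memory $m\in[0,\rho]^N$;
- switches $(a_j,b_j)\in[-r_j/50,r_j]\times[-r_j/50,0]$ for $0\le j\le k$.

**Switch examples.** With probability $p_j$, an example has type $j$ and loss
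$$\tfrac45s+\tfrac35a_j+\tfrac12\big(s+\tfrac1{10}(a_j-b_j)\big)_+^2.\tag{9}$$

**Main examples.** With the remaining probability $1/2$, an example has a random tag $\zeta$ and loss
$$\begin{aligned}&\sum_{j=0}^k2p_j\Big[-\tfrac35a_j+\tfrac\kappa2\big(a_j+\tfrac{r_j}{100}\big)^2+\tfrac\kappa2(a_j-b_j)^2\Big]-\frac{2c}\tau-\frac18\Big\langle\zeta-\frac{\mathbf 1}{2n},m\Big\rangle\\&\qquad-2\nu\,\Xi(\theta)+\nu n^4(c^2+\|m\|^2)+H_\zeta(\theta).\end{aligned}\tag{10}$$

To define $\Xi$, fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth compactly supported $\psi$ with $\psi(a)=a$ on $[-1,1]$. Let $\tilde\varphi_j(m)$ be the multilinear extension of $\varphi_j$, evaluated at $(\chi(m_l/\rho))_{l\le N}$. Then
$$\Xi(\theta)=\chi(\tau c-\tau/3)\sum_{j=1}^kp_j\tilde\varphi_j(m)\psi(a_j)+\chi(\tau c-\tau+5W)\,p_0\psi(a_0).$$

In part (ii), $H_\zeta=0$. In part (i), $H_\zeta$ is a convex $\beta$-smooth function of $a_0,\dots,a_k$, defined in Appendix C.4. On $\mathcal K$, its absolute value and gradient norm are at most $\beta$, and its gradient vanishes when $a_0\le4/5$.

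**Regularity.** On $[0,1]^N$, the first and second partial derivatives of a multilinear extension of a $\{0,1\}$-valued function are bounded by $2$. Since $\tau,1/\rho\le n$, those of $\Xi$ are $\mathcal O(n^2)$ everywhere. The dimension is at most $2n$, so $\|\nabla\Xi\|$ and $\|\nabla^2\Xi\|_{\rm op}$ are at most $n^4$.

The function $\Xi$ depends only on $(c,m,a)$. The separable quadratics in (10) have curvature at least $2\nu n^4$ in each of these coordinates, so (10) is convex. It is also $1$-smooth. Its gradient norm on $\mathcal K$ is at most $0.44+0.13+o(1)<1$, so **main examples are never clipped**.

The loss (9) is convex and $2$-smooth, and it is $2$-Lipschitz on $\mathcal K$. Both losses are bounded by $2$ in absolute value on $\mathcal K$. In part (i), $\operatorname{diam}\mathcal K\le3$.

**The good event.** Suppose the sample has $\pi n/2$ main examples and $\pi_jp_jn$ examples of type $j$. Call it *good* if
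$$|\pi-1|\le2\sqrt{\log n/n}\qquad\text{and}\qquad|\pi_j-1|\le\kappa r_j/200\quad\text{for all }j.$$
We have $np_jr_j^2\ge64W^2$ in part (i) and $np_jr_j^2\ge n^{1/4}$ in part (ii). By Lemma A.3, the sample is good with probability at least $1-1/n$. Since $r_j\ge n^{-1/4}$, a good sample also has $|\pi-1|\le\kappa r_j/200$. Appendices C.2 and C.3 assume a good sample.

### C.2 Dynamics of a Switch

Every loss has a nonnegative derivative in $s$, so $s_t=0$ for all $t$. Fix $j$, write $(a,b)=(a_j,b_j)$, and let $x=a-b\le1.02$. In the coordinates $(s,a,b)$, the gradient of (9) is
$$\big(\tfrac45+\tfrac{x_+}{10},\ \tfrac35+\tfrac{x_+}{100},\ -\tfrac{x_+}{100}\big).$$
Its norm $\Lambda$ satisfies $1+0.086x_+\le\Lambda\le1+0.101x_+$. The lower bound follows by taking the inner product with $(\frac45,\frac35,0)$.

Write the clipped $(a,b)$-components as $(\frac35-U,-V)$. For $x\le0$, both $U$ and $V$ vanish. For $x>0$,
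$$U=\frac{0.6(\Lambda-1)-0.01x}\Lambda\ge\frac{0.0416x}\Lambda,\qquad V=\frac{0.01x}\Lambda.$$
Consequently,
$$x_+/30\le U\le0.07,\qquad V\ge0,\qquad\tfrac34U-V\ge x_+/60.\tag{11}$$

Put $h=\eta p_j$, $\kappa'=\pi\kappa$, and
$$a^*=-\frac{r_j}{100}+\frac{3(\pi-\pi_j)}{5\kappa'}\in[-r_j/50,0].$$
Let $u=a-a^*$ and $v=b-a^*$. One step projects the following point onto the box, coordinate by coordinate:
$$a^+=a+h\big[\pi_jU-\kappa'(u+x)+F_t\big],\qquad b^+=b+h\big[\pi_jV+\kappa'x\big].\tag{12}$$
Here $-p_jF_t$ is the contribution of $-2\nu\Xi+H_\zeta$ to the $a_j$-derivative of the empirical risk.

**Lemma C.1** (Switching). Suppose $F_t=0$ for all $t<t_1$.

(a) For $t\le t_1$, we have $a_t\le0$.

(b) Suppose also that $ht_1\ge W$, and that there is $t_2\ge t_1$ with $h(t_2-t_1)\le1$ such that
$$F_t\ge\tfrac\nu2\mathbf 1\{t\ge t_2\}-\kappa(x_t)_+\quad\text{for }t_1\le t<t_3.$$
If $h(t_3-t_1)\ge W$, then $a_{t_3}=r_j$.

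*Proof.* (a) While $x\le0$ and $F_t=0$, (12) reads
$$u^+=(1-2h\kappa')u+h\kappa'v,\quad v^+=h\kappa'u+(1-h\kappa')v,\quad x^+=(1-2h\kappa')x-h\kappa'u.$$
The region $0\le u\le v\le-a^*$ contains the initial point, is invariant, and lies in the box. This proves (a). The update matrix of $(u,v)$ is symmetric with eigenvalues in $[0,1-h\kappa'/3]$. Hence $\|(u_t,v_t)\|\le\frac{\sqrt2}{50}e^{-\kappa'ht/3}$ for $t\le t_1$.

(b) If $a=r_j$, then $x\ge r_j$ and $u\le2x$. By (11), the bracket in $a^+$ is then nonnegative. So $a$ stays at $r_j$ once it gets there.

Suppose it has not done so by step $t_3$. Let $Y=x-u/4=\frac34u-v$. Then $|Y|\le2$ on the box, and $|Y_{t_1}|\le n^{-9}$ by the decay above. Since $b^+\ge\min\{a,b\}\ge-r_j/50$, the projection can only raise $a$ or lower $b$, and both changes increase $Y$. Substituting $u=4(x-Y)$ into (12) and using (11), we obtain
$$\begin{aligned}Y_{t+1}&\ge(1+3h\kappa')Y_t+h\big[\pi_j(\tfrac34U-V)-\tfrac{19}4\kappa'x_t+\tfrac34F_t\big]\\&\ge(1+3h\kappa')Y_t+\tfrac38h\nu\,\mathbf 1\{t\ge t_2\}.\end{aligned}$$
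Thus $Y_{t_2}\ge-e^{3\kappa'}n^{-9}\ge-\nu$. At step $t_2$, the quantity $Y_t+\nu/(8\kappa')$ is at least $\nu$. Afterwards it grows by a factor of at least $1+3h\kappa'\ge e^{2h\kappa'}$ per step. At step $t_3$ it is at least $\nu e^{2\kappa'(W-1)}\ge n$, which contradicts $|Y|\le2$. ∎

### C.3 Writing a Function of the Sample

Define $\hat\omega\in\{0,1\}^N$ by setting $\hat\omega_l=1$ exactly when the sum of the observed tags has a positive $l$-th coordinate.

**Lemma C.2** (Writing). There is a step $t^*$ at which $m=\rho\hat\omega$ and, for every $j\in[k]$,
$$a_j=r\ \text{ if }\varphi_j(\hat\omega)=1,\qquad a_j\in[-r/50,0]\ \text{ if }\varphi_j(\hat\omega)=0.$$
In part (ii), $t^*=T$. In part (i), $0\le\eta(T-t^*)\le6W$, and the coordinate $a_0$ equals $1$ at step $T$.

*Proof.* The terms of (10) containing $\nu$ contribute at most $6n^{-4}$ to the derivatives in $c$ and in each $m_l$.

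*Memory.* Let $\Sigma_l$ be the $l$-th coordinate of the sum of the tags, an integer. Before projection, $m_l$ moves at speed $(\Sigma_l-\pi/4)/(8n)+\mathcal O(n^{-4})$ per unit time. This speed is negative if $\hat\omega_l=0$ and at least $1/(20n)$ otherwise. Hence $m=\rho\hat\omega$ from time $\tau/4$ on.

*Clock.* The reading $\tau c$ increases at a speed within $3\sqrt{\log n/n}$ of $1$. So it first exceeds $\tau/3$ at a step $t_1$ with $\eta t_1\in[\tau/4,\tau/2]$. The argument of each clock factor $\chi(\cdot)$ in $\Xi$ reaches $1$ within two time units of becoming positive.

*Switch $0$ in part (i).* Let $t^*$ be the first step with $\tau c>\tau-5W$. Since $\tau\le\sqrt n$, the clock error is at most $3\sqrt{\log n}$, so $\eta t^*\in[\tau-6W,\tau-4W]$. By induction with Lemma C.1(a), $a_0\le0$ and $\nabla H_\zeta=0$ up to step $t^*$.

From then on, $\Xi$ contributes $\pi\nu\,\chi(\tau c-\tau+5W)$ to $F_t$. The contribution of $H$ vanishes unless $x\ge a_0>4/5$, and in that case it is at least $-4\beta\ge-\kappa x$. Since $p_0=1/4$, Lemma C.1(b) applies between steps $t^*$ and $T$, and gives $a_0=1$ at step $T$.

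*The other switches.* In both parts, $\eta t^*\ge3\tau/4$ and $H$ exerts no force before $t^*$. For $j\in[k]$ and $t<t^*$, we therefore have
$$F_t=\pi\nu\,\chi(\tau c_t-\tau/3)\,\varphi_j(\hat\omega).$$
Both $ht_1$ and $h(t^*-t_1)$ are at least $\tau/(16k)\ge W$. Apply Lemma C.1(a) if $\varphi_j(\hat\omega)=0$, and Lemma C.1(b) otherwise. ∎

### C.4 Proof of Theorem 3.7(i)

Let $N=\lfloor k/8\rfloor$, and let the tags be uniform on $\{\pm\mathbf e_l\}_{l\le N}$. Choose vectors $\gamma_\omega\in\{\pm k^{-1/2}\}^k$, $\omega\in\{0,1\}^N$, with pairwise inner products at most $1/2$. A greedy choice succeeds, because each chosen vector excludes a fraction at most $e^{-k/8}$ of the cube by Lemma A.3. Set $\varphi_j(\omega)=\mathbf 1\{\gamma_{\omega,j}>0\}$.

Let $\bar a=(a_j-r/2)_{j\in[k]}$, so that $\|\bar a\|\le0.52$ on $\mathcal K$. Define
$$g_\omega(\theta)=\langle\gamma_\omega,\bar a\rangle+a_0-\tfrac{11}8.$$
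Say that $\omega$ *disagrees* with the tag $+\mathbf e_l$ if $\omega_l=0$, and with $-\mathbf e_l$ if $\omega_l=1$. Put
$$\mathcal C_\zeta=\{\theta\in\mathbb R^d:g_\omega(\theta)\le0\text{ for all }\omega\text{ that disagree with }\zeta\},\qquad H_\zeta=\tfrac\beta2\operatorname{dist}(\cdot,\mathcal C_\zeta)^2.$$
The set $\mathcal C_\zeta$ is closed and convex, so $H_\zeta$ is convex and $\beta$-smooth. Every point of $\mathcal K$ with $a_0\le4/5$ lies in $\mathcal C_\zeta$, and hence $\operatorname{dist}(\cdot,\mathcal C_\zeta)\le1/5$ on $\mathcal K$. This gives the properties stated in Appendix C.1.

**The final iterate.** Consider a good sample. By Lemma C.2, $\|\bar a-\gamma_{\hat\omega}/2\|\le1/50$ at step $t^*$. Apart from the contribution of $H$, the bracket in $a^+$ in (12) is bounded by $1$ in absolute value. In the remaining time, $\bar a$ therefore moves by at most
$$6W\big(\beta+1/(4\sqrt k)\big)\le1/50,$$
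where we used $\tau\ge c_1\log^3n$. Since $a_0=1$ at step $T$, we get $g_{\hat\omega}(\theta_T)\ge1/16$ and $g_\omega(\theta_T)<0$ for all $\omega\ne\hat\omega$.

We have $\|\nabla g_\omega\|^2=2$ and $\langle\nabla g_\omega,\nabla g_{\hat\omega}\rangle\ge0$. So projecting $\theta_T$ onto $\{g_{\hat\omega}\le0\}$ keeps all other constraints satisfied. It follows that
$$H_\zeta(\theta_T)=A\cdot\mathbf 1\{\hat\omega\text{ disagrees with }\zeta\},\qquad A=\tfrac\beta4g_{\hat\omega}(\theta_T)^2\in[\beta/1024,\beta].$$

**The gap of $H$.** Let $n_l^\pm$ count the tags $\pm\mathbf e_l$ in the sample. Then $\hat\omega$ disagrees with $\sum_l\min\{n_l^+,n_l^-\}$ observed tags. A fresh example is a main example with a disagreeing tag with probability $1/4$. The contribution of $H$ to the gap is thus
$$A\Big(\frac{1-\pi}4+\frac1{2n}\sum_{l=1}^N|n_l^+-n_l^-|\Big).\tag{13}$$
Without conditioning on goodness, $n_l^+-n_l^-$ has second moment $\mu=n/(2N)\ge1$ and fourth moment at most $\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|n_l^+-n_l^-|\ge\sqrt\mu/2$. Also, $\mathbb E|1-\pi|\le n^{-1/2}$. Losses are bounded and bad samples have probability at most $1/n$. By (13), $H$ contributes at least $\Omega(\beta\sqrt{N/n})-\mathcal O(n^{-1/2})$ to the expected gap.

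**The other terms.** Each remaining part of the loss changes the expected gap by $\mathcal O(n^{-1/2})$.

- At $s=0$, the loss (9) is bounded by $r_j$ in absolute value. The switch examples therefore contribute at most $\sum_jr_j\sqrt{p_j/n}=n^{-1/2}$.
- The part of (10) that does not depend on the tag is bounded, so it contributes $\mathcal O(\mathbb E|1-\pi|)$.
- The term $\langle\zeta,m\rangle/8$ is bounded by $\rho\le n^{-1/2}$.

Finally, $\beta\sqrt N=\Omega(\sqrt\tau/\log^{3/2}n)$. For large $c_1$, the contribution of $H$ dominates, and the claim follows. ∎

### C.5 Proof of Theorem 3.7(ii)

Let $N=n$, and let the tags be uniform on $\{\mathbf e_1,\dots,\mathbf e_n\}$. Then $\hat\omega$ is the indicator vector of the observed tags.

Put $q=\lfloor k/\log_2(n+1)\rfloor$. A Hamming ball of radius $q$ has at most $(n+1)^q\le2^k$ points. Greedy coloring therefore gives a map $\varphi$ that takes different values on any two distinct words at distance at most $q$. Define
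$$\mathcal S_\omega=\{\theta\in\mathcal K:\ m=\rho\omega,\ \ a_j=1\text{ if }\varphi_j(\omega)=1,\ \ a_j\le0\text{ if }\varphi_j(\omega)=0\ \ (j\in[k])\}.$$
Two distinct words either have different colors or differ in more than $q$ positions. Their sets are therefore at distance at least
$$\Delta=\min\{1,\rho\sqrt q\}=\Omega\Big(\min\Big\{1,\frac{\tau^{3/2}}{n\log n}\Big\}\Big).$$
When $\tau>n^{3/4}$, this estimate holds because $\rho\sqrt q\ge1$.

Let $\ell=0$ on switch examples. For a main example with tag $\mathbf e_l$, let
$$\ell(\theta;\mathbf e_l)=\min\Big\{\Delta,\ \operatorname{dist}\Big(\theta,\bigcup_{\omega:\,\omega_l=1}\mathcal S_\omega\Big)\Big\}.$$
This loss is $1$-Lipschitz and takes values in $[0,\Delta]$.

For a good sample, Lemma C.2 gives $\theta_T\in\mathcal S_{\hat\omega}$. The loss is then $0$ on every training example and $\Delta$ on every unobserved tag. At least $2n/5$ tags are unobserved, so $\operatorname{gen}(\theta_T)\ge\Delta/5$. For a bad sample, the gap is at least $-\Delta$. Hence $\mathbb E\operatorname{gen}(\theta_T)\ge\Delta/6$. ∎

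## Appendix D: Further Discussion and Limitations

### D.1 Failure of Uniform Stability

Let $C=1$, $\mathcal K=[0,1/2]\times[0,1]$, and let $n\ge4$ be even. Take $n/2$ examples with loss $\frac45s+\frac35a+\frac12(s+a/10)_+^2$ and $n/2$ with loss $-\frac35a$. Full-batch clipped SGD from the origin never moves.

Now replace one example of the first kind by one of the second. The estimate $U\ge a/30$ from (11) holds by the same calculation, and gives
$$a_{t+1}\ge\min\{1,\ (1+\eta/120)a_t+\eta/n\}.$$
So $a_T=1$ once $\tau$ exceeds a constant multiple of $\log n$, and the second loss differs by $3/5$ between the two outputs. At $\tau=\Theta(\log n)$, Theorem 3.5 still gives a gap of $\mathcal O(\sqrt{\log n/n})$.

### D.2 Limitations and Future Work

Our results concern the generalization gap. An excess-risk bound must also account for the optimization bias of clipping, and we make no claim about privacy.

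The upper and lower bounds differ by logarithmic factors. The lower bounds use full batches, no noise, and projection onto a box. Theorem 3.7(ii) also uses a box of growing diameter and an evaluation loss different from the training loss. For $\ell=f$ on a domain of constant diameter, we prove tightness only up to $\tau=\sqrt n$. The exact rate in that setting at longer horizons remains open.
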